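# DPFUR: Paying Only for Accepted Updates in Differentially Private Training Using Frozen Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A private training algorithm can redraw a noisy update until it passes a validation test. One would like to pay only for the update that is kept. With independent redraws this is false: the kept update can leak far more than a single draw, and general private selection theorems carry a corresponding overhead.

This paper shows that the overhead can be made arbitrarily small, for every private test and in every dimension. We propose DPFUR (Differentially Private Frozen Update and Release), in which every trial has exactly the law of a DPSGD step but the trials share most of their randomness. It finds a passing update whenever an ordinary step passes with probability at least $1/N$. Its privacy cost is that of one test and one DPSGD step with sampling rate $(1+\eta)q$ and noise multiplier $\sigma\sqrt{1-\eta}$, however many trials are rejected. We also determine how many trials such a guarantee requires. The answer is $N^{1/\eta+o(1)}$ for a Gaussian step, $\exp(\tilde\Theta(\ln^2N))$ for a Poisson-sampled step, and $\exp(\Theta((\ln N)^{2^{r-1}}))$ for a run of $r$ adaptive Gaussian steps.

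## 1 Introduction

Trained models can reveal their training records, and differential privacy (DP) is the standard defense. In deep learning it is usually obtained with DPSGD [1], where each step draws a Poisson batch, sums the clipped gradients and adds Gaussian noise. Many of these noisy steps increase the loss. Fu et al. [10] therefore proposed DPSUR, which redraws a step until it passes a private test and charges only for accepted steps.

Their accounting rests on a correct theorem: conditioning Gaussians on a half-line does not increase their Rényi divergence. However, the passing steps need not form a half-line, and then both sources of randomness cause trouble.

1. **Gaussian Noise.** Let a query equal $\pm1/2$ on two neighboring datasets, add noise $\mathcal N(0,\sigma^2)$, and redraw until $|x|\ge u\sigma$. The sign of the output has log-odds at least $u/\sigma$ in favor of the true sign. If $\sigma\gg u$ and the pass rate is $1/N$, the KL divergence grows by a factor of about $u^2\approx2\ln N$.
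2. **Poisson Sampling.** A record that helps a step to pass is over-represented in accepted batches. Huang and Xie [12] pointed out this gap in DPSUR, and their own algorithm accounts for it by inflating the sampling rate.

General private selection does not remove these costs. It roughly doubles a pure DP parameter [8, 14]. For candidates with Rényi divergence $\alpha\rho$ at each order $\alpha$, the bound of [18] adds a term of order $\sqrt{\rho\ln N}$, which is much larger than the $\rho$ of a single training step.

In this paper, we show that the goal of DPSUR can nevertheless be reached if the trials are correlated. DPFUR freezes a $1-\eta$ fraction of the noise variance and most of the batch, and redraws only the rest. The frozen part provides the privacy, and the redrawn part does the search.

Redrawing part of the batch raises two difficulties. First, the search then touches the data in every trial. We show that its whole effect on a record is to move the frozen noise by that record's gradient, which can be absorbed into the sampling rate. Second, most batches become unreachable, so the usual reverse hypercontractive inequality fails. We prove a restricted form of it and let the Gaussian noise replace the missing records.

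Table 1 summarizes the results. Here $M$ is the trial budget of Definition 2.3, and $N\to\infty$ with $\eta,\sigma,r$ and the failure probability fixed.

**Table 1: Trials needed to select at nearly the privacy cost of one candidate and one test.**

| Candidate | Change in privacy cost | Sufficient $\ln M$ | Necessary $\ln M$ in the worst case |
|---|---|---|---|
| Gaussian step | $\sigma\to\sigma\sqrt{1-\eta}$ | $(1+o(1))\ln N/\eta$ | $(1-o(1))\ln N/\eta$ |
| DPSGD step | also $q\to(1+\eta)q$ | $O(\ln^2N)$ | $\Omega(\ln^2N/(\ln\ln N)^2)$ |
| $r$ adaptive Gaussian steps | factor $1+3\eta$ | $O((\ln N)^{2^{r-1}})$ | $\Omega((\ln N)^{2^{r-1}})$ |

Our contributions are as follows:

- We give a selection method for Gaussian and sampled Gaussian candidates whose privacy overhead is arbitrarily small and independent of $N$. To our knowledge, it is the first that does so for arbitrary tests.
- We recover the training accountant that DPSUR aimed for, up to an arbitrarily small change in $q$ and $\sigma$.
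- We prove the lower bounds in Table 1. They hold for all selectors, and for a Gaussian step they match the upper bound in the exact exponent of $N$.
- We show that each further adaptive step squares $\ln M$. Thus the single update is the right unit for selection.

Section 2 gives the preliminaries. Section 3 presents DPFUR, and Section 4 treats fresh batches. Section 5 contains the privacy analysis, and Section 6 the lower bounds and longer runs. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminary Knowledge

### 2.1 Rényi Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbf E_Q(dP/dQ)^\alpha$.

**Definition 2.1 (RDP [15] and zCDP [5]).** A mechanism with output laws $P_D$ is $(\alpha,R)$-RDP if $D_\alpha(P_D\|P_{D'})\le R$ for all neighbors. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

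RDP bounds add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP mechanism has $D_\alpha\le\alpha k^2\rho$ on datasets at distance $k$ [5]. Hölder's inequality gives, for $0\le a\le1$,
$$(\mathbf E_Pa)^{\alpha/(\alpha-1)}\le e^{D_\alpha(P\|Q)}\,\mathbf E_Qa.\tag{1}$$

### 2.2 Deep Learning with Differential Privacy

The *Gaussian mechanism* outputs $f(D)+\mathcal N(0,\sigma^2I)$, where $f$ has $\ell_2$ sensitivity 1. It is $1/(2\sigma^2)$-zCDP.

A DPSGD step is the *sampled Gaussian mechanism*
$$X=\sum_iB_ig_i+\mathcal N(0,\sigma^2I).$$
Here $g_i$ is the clipped gradient of record $i$, with $\|g_i\|_2\le1$, and the $B_i$ are independent Bernoulli($q$) variables.

Let $L_\sigma$ be the likelihood ratio of $\mathcal N(1,\sigma^2)$ to $\mathcal N(0,\sigma^2)$, viewed as a random variable under the latter. The standard accountant charges
$$S_\alpha(q,\sigma)=\frac1{\alpha-1}\ln\mathbf E(1-q+qL_\sigma)^\alpha$$
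per step. This covers both directions, because $\mathbf E(1-q+qL_\sigma)^{1-\alpha}\le\mathbf E(1-q+qL_\sigma)^\alpha$ [16].

### 2.3 Private Selection

**Definition 2.2 (Test).** An $\epsilon$-test is a family of pass probabilities $a_D(x)\in[0,1]$ with $a_D\le e^\epsilon a_{D'}$ for all neighbors. It is *public* if $\epsilon=0$.

Every $\epsilon$-DP pass/fail decision is an $\epsilon$-test.

**Definition 2.3 (Selector).** Given a candidate mechanism $P$ and a test $a$, an $(N,M,\beta)$-selector is a mechanism $Q$ that returns a candidate or $\bot$ and satisfies the following for every $D$.

- *Soundness:* $Q_D(E)\le M\int_Ea_D\,dP_D$ for every measurable set $E$ of candidates.
- *Completeness:* if $\mathbf E_{P_D}a_D\ge1/N$, then $Q_D(\bot)\le\beta$.

Any procedure that tests $M$ candidates with marginal law $P_D$, and returns only one that passed, is sound. This holds however the candidates are correlated. Soundness ensures that a bad event of probability $\delta$ for one candidate has probability at most $M\delta$ for the output.

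For example, let $\ell_D$ be a loss of sensitivity $\Delta$, and suppose that a candidate has loss at most $z$ with probability at least $1/N$. With the test $a_D=\min\{1,e^{\epsilon(z-\ell_D)/\Delta}\}$, a selector returns a candidate of loss at most $z+(\Delta/\epsilon)\ln(M/\beta)$ with probability at least $1-2\beta$.

Throughout, $N\ge2$, $0<\beta\le1/2$, $0<\eta<1$, and $\sigma'=\sigma\sqrt{1-\eta}$. We write $\bar\Phi$ for the standard Gaussian upper tail.

### 2.4 Reverse Hypercontractivity

For $U\ge0$ and $p\ne0$, write $\|U\|_p=(\mathbf EU^p)^{1/p}$.

**Lemma 2.4 (Borell [4]; see also [17]).** Let $Z\sim\mathcal N(0,\sigma'^2I)$ and $W\sim\mathcal N(0,\eta\sigma^2I)$ be independent. Let $a\ge0$ and $h(z)=\mathbf Ea(z+W)$. If $p,s>0$ and $p+(1-\eta)s\le\eta$, then $\|h(Z)\|_{-s}\ge\|a(Z+W)\|_p$.

## 3 DPFUR: DP Training Framework with Frozen Update and Release

This section describes one round of DPFUR and shows that it is a selector for the Gaussian mechanism.

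### 3.1 Overview

For a DPSGD step with $q\le1/2$, put
$$\theta=1-2\bar\Phi\Big(\frac1{2\sigma'}\Big),\qquad\tau=\frac{\eta\theta q}6.$$
Thus $\theta=\mathbf E(L_{\sigma'}-1)_+$. A round has four steps.

- **Step 1:** Give each record an independent role: *core* with probability $q-\tau$, *pool* with probability $2\tau$, and *out* otherwise. Draw $Z\sim\mathcal N(0,\sigma'^2I)$ and form the anchor $Y=\sum_{\rm core}g_i+Z$. The roles and the anchor stay frozen for the round.
- **Step 2:** With probability $1/(M+1)$, return $\bot$.
- **Step 3:** Toss a fair coin for each pool record and draw $W\sim\mathcal N(0,\eta\sigma^2I)$. Form the candidate $X=Y+\sum_{\rm heads}g_i+W$.
- **Step 4:** Test $X$ with fresh randomness. If it passes, return it. Otherwise go to Step 2.

For the Gaussian mechanism there is no pool, and $Y=f(D)+Z$. In both cases a candidate has law $P_D$ after averaging over the frozen variables. The expected number of trials is at most $M$.

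Given the roles, let $\nu$ be the law of $X-Y$. For a pass function $a$, put $h_a(y)=\int a(y+w)\,\nu(dw)$. Summing a geometric series shows that the output law at anchor $y$ is
$$K_a(y,dx)=\frac{M\,a(x)\,\nu(dx-y)}{1+Mh_a(y)},\qquad K_a(y,\bot)=\frac1{1+Mh_a(y)}.\tag{2}$$
Write $h=h_{a_D}(Y)$ for the pass rate given the frozen variables.

**Lemma 3.1.** A round is sound. If $\Pr(h<h_0)\le\beta/2$ and $M\ge2/(\beta h_0)$, it returns $\bot$ with probability at most $\beta$.

*Proof.* For soundness, drop the denominator in (2) and average over the frozen variables. For the second claim, $K_{a_D}(Y,\bot)\le\beta/2$ whenever $h\ge h_0$. ∎

### 3.2 Frozen Gaussian Noise

**Theorem 3.2.** For the Gaussian mechanism and any test, a round of DPFUR is an $(N,M,\beta)$-selector with
$$\ln M=\frac{\big(\sqrt{\ln N}+\sqrt{\ln(2/\beta)}\big)^2}\eta+\ln\frac2\beta.$$

*Proof.* Suppose that $\mathbf Ea_D(X)\ge1/N$. Choose $p+s=\eta$ with $p:s=\sqrt{\ln N}:\sqrt{\ln(2/\beta)}$. Since $a_D^p\ge a_D$, Lemma 2.4 gives $\|h\|_{-s}\ge N^{-1/p}$. By Markov's inequality,
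$$\Pr(h<h_0)\le(h_0N^{1/p})^s.$$
The right side equals $\beta/2$ when
$$\ln\frac1{h_0}=\frac{\ln N}p+\frac{\ln(2/\beta)}s=\frac{\big(\sqrt{\ln N}+\sqrt{\ln(2/\beta)}\big)^2}\eta.$$
Now apply Lemma 3.1. ∎

## 4 Fresh Batches in DPFUR

Freezing the whole batch would compete only with redrawing the noise on that batch. This section shows that the small pool lets DPFUR compete with entirely fresh batches.

### 4.1 Sampled Gaussian Mechanism with Selective Release

**Theorem 4.1.** For the sampled Gaussian mechanism with $q\le1/2$ and any test, a round of DPFUR is an $(N,M,\beta)$-selector with
$$\ln M=3\Lambda+\frac{\Lambda^2}{\eta\sigma^2}+\ln\frac2\beta,\qquad\Lambda=1+\frac{72\ln(2N/\beta)}{\eta\theta}.$$
This bound does not depend on $q$, the dataset size or the dimension.

*Proof.* Suppose that $\mathbf Ea_D(X)\ge1/N$. Let $R$ be the vector of roles, let $B$ be the indicator vector of a trial's batch, and put $s=\tau/(12q)=\eta\theta/72$. Define
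$$\psi(b,z)=\mathbf E_W\,a_D\Big(\sum_ib_ig_i+z+W\Big),\qquad\varphi(b,z)=\max_{b'}e^{-\|b-b'\|_1}\psi(b',z),$$
where $b,b'$ are binary vectors. Then $0<\psi\le\varphi\le1$, and changing one bit of $b$ changes $\ln\varphi$ by at most 1. We have $h=\mathbf E[\psi(B,Z)\mid R,Z]$. Put $\hat h=\mathbf E[\varphi(B,Z)\mid R,Z]$.

A second subscript on a norm names the variable being averaged. For a positive function $F$ of independent variables $U,V$, concavity of the harmonic mean, applied to $F^s$, gives
$$\big\|\|F\|_{s,U}\big\|_{-s,V}\ge\big\|\|F\|_{-s,V}\big\|_{s,U}.\tag{3}$$
Apply Lemma 4.2 below, then (3) with $\varphi\ge\psi$, and then Lemma 2.4 with $p=s$:
$$\|\hat h\|_{-s}\ge\big\|\|\varphi\|_{s,B}\big\|_{-s,Z}\ge\big\|\|\psi\|_{-s,Z}\big\|_{s,B}\ge\|a_D(X)\|_s\ge N^{-1/s}.$$
By Markov's inequality, $\hat h\ge e^{1-\Lambda}$ except with probability $\beta/2$.

Fix $R,Z$ with $\hat h\ge e^{1-\Lambda}$. Since $\varphi\le1$, the event $\varphi(B,Z)\ge e^{-\Lambda}$ has conditional probability at least $e^{-\Lambda}$. On this event there is a $b'$ with $\|B-b'\|_1\le\Lambda$ and $\psi(b',Z)\ge e^{-\Lambda}$.

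The gradient sums for $B$ and $b'$ differ by at most $\Lambda$ in norm. So (1), with $\alpha=2$ and the noise $W$, gives
$$\psi(B,Z)\ge\psi(b',Z)^2e^{-\Lambda^2/(\eta\sigma^2)}.$$
Hence $h\ge\exp(-3\Lambda-\Lambda^2/(\eta\sigma^2))$, and Lemma 3.1 finishes the proof. ∎

It remains to prove the restricted reverse hypercontractive inequality. Some restriction is needed, because the role *out* forces $B_i=0$.

**Lemma 4.2.** Let $\varphi:\{0,1\}^n\to(0,\infty)$ be such that changing one bit changes $\ln\varphi$ by at most 1. Then, for $s=\tau/(12q)$,
$$\big\|\mathbf E[\varphi(B)\mid R]\big\|_{-s}\ge\|\varphi(B)\|_s.$$

*Proof.* First let $n=1$. By scaling, assume $\varphi(0)=1$ and $\varphi(1)=e^t$ with $|t|\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$. These give
$$\ln\|\varphi(B)\|_s\le qt+sqt^2.$$

The variable $V=\ln\mathbf E[\varphi(B)\mid R]$ equals $t$ for core, $t/2+\ln\cosh(t/2)$ for pool, and $0$ for out. In each case $|V|\le|t|$. Since $\ln\cosh(t/2)\ge t^2/10$,
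$$\mathbf EV\ge qt+\tau t^2/5,\qquad\mathbf EV^2\le(q+\tau)t^2.$$
The same two elementary inequalities give $\ln\|e^V\|_{-s}\ge\mathbf EV-s\mathbf EV^2$. The claim follows because $\tau\le q/6$ implies $s(2q+\tau)\le\tau/5$.

For general $n$, write $B=(B_1,B')$ and $R=(R_1,R')$, and put $\chi(b_1,R')=\mathbf E[\varphi(b_1,B')\mid R']$. Changing $b_1$ changes $\ln\chi$ by at most 1. The case $n=1$, inequality (3) and induction give
$$\big\|\mathbf E[\varphi\mid R]\big\|_{-s}\ge\big\|\|\chi\|_{s,B_1}\big\|_{-s,R'}\ge\big\|\|\chi\|_{-s,R'}\big\|_{s,B_1}\ge\|\varphi\|_s.\qquad∎$$

### 4.2 DPFUR: Putting Things Together

Training consists of $T$ rounds, each with two parts.

**i. Selection.** Clip the gradients at the current model and run Steps 1–4. The test may depend on all earlier models.

**ii. Update.** If the round returns $X$, move the model by a public multiple of $-X$. If it returns $\bot$, keep the model.

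Every round counts toward $T$. Rejected trials within a round do not.

## 5 Privacy Analysis

We analyze a round in two stages: drawing the anchor, and applying the kernel (2). Let $D'$ be $D$ plus a record with gradient $g$. Condition on the roles of the records of $D$, which fixes $\nu$. Let $Y$ be the anchor on $D$, and put $q'=(1+\eta)q$.

Write $U\preceq V$ if $\mathbf EF(U)\le\mathbf EF(V)$ for all convex $F$. For variables with equal means, it suffices to check $F(x)=(x-t)_+$ for all real $t$.

### 5.1 Privacy Analysis of Training

**Theorem 5.1.** The output on $D'$ can be generated by applying $K_{a_{D'}}$, with the same $\nu$ as on $D$, to a random vector $Y'$. The density $\Gamma$ of $Y'$ relative to $Y$ satisfies
$$\Gamma(Y)\preceq1-q'+q'L_{\sigma'}.$$

*Proof.* Write $K=K_{a_{D'}}$ and $H=1+Mh_{a_{D'}}$. If the new record is out, the output law is $K(Y,\cdot)$. If it is in the core, the law is $K(Y+g,\cdot)$.

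If it is in the pool, $\nu$ is replaced by the average of $\nu$ and its shift by $g$. The numerators and the denominator in (2) are affine in $\nu$. So the output law at anchor $y$ is
$$(1-b(y))K(y,\cdot)+b(y)K(y+g,\cdot),\qquad b(y)=\frac{H(y+g)}{H(y)+H(y+g)}.$$
Thus a pool record, however many trials it enters, only moves the anchor by $g$ with some probability $b(Y)$.

These three cases define $Y'$. Let $L_g$ be the density of $Y+g$ relative to $Y$. Then
$$\Gamma=1+(q-\tau)(L_g-1)+2\tau U,\qquad U(y)=b(y-g)L_g(y)-b(y).$$
We evaluate these functions at $Y$. We have $\mathbf EU=0$ and $-1\le U\le L_g$.

Since $\|g\|_2\le1$, the variable $L_{\sigma'}$ has the law of $L_g$ times an independent lognormal variable of mean one. Hence $L_g\preceq L_{\sigma'}$.

Put $V=L_{\sigma'}-1$ and $\kappa=3/\theta$. Lemma 5.2 below gives $U/\kappa\preceq V$. Also $0\preceq V$ by Jensen's inequality. Because $2\tau\kappa=\eta q$,
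$$\frac{\Gamma-1}{q'}=\frac{q-\tau}{q'}(L_g-1)+\frac{\eta q}{q'}\cdot\frac U\kappa+\frac\tau{q'}\cdot0$$
is a convex combination of variables that are $\preceq V$. It is therefore $\preceq V$. ∎

**Lemma 5.2.** If $\mathbf EU=0$ and $-1\le U\le L_g$, then $U\preceq\kappa V$.

*Proof.* Both variables have mean zero, $\kappa\ge3$, and $\kappa\mathbf EV_+=\kappa\mathbf EV_-=3$. There are three ranges of $t$.

- If $t\ge2$, then $\mathbf E(U-t)_+\le\mathbf E(L_g-t)_+\le\mathbf E(V+1-t)_+\le\mathbf E(\kappa V-t)_+$. The last step holds because $V+1>t$ implies $V>1$.
- If $0\le t\le2$, then $\mathbf E(U-t)_+\le\mathbf EU_+=\mathbf EU_-\le1\le3-t\le\mathbf E(\kappa V-t)_+$.
- If $t<0$, then $\mathbf E(t-U)_+\le(1+t)_+\le(3+t)_+\le\mathbf E(t-\kappa V)_+$. As the means are equal, this is equivalent to the required inequality. ∎

### 5.2 Privacy Analysis of Validation

**Lemma 5.3.** For an $\epsilon$-test and every $y$, the laws $K_{a_D}(y,\cdot)$ and $K_{a_{D'}}(y,\cdot)$ have $D_\alpha\le\alpha\epsilon^2/2$ in both directions.

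*Proof.* This is the bounded-range argument of [6]. By (2), the log-likelihood ratio $\xi$ lies in an interval of length $2\epsilon$. Under the numerator law, Hoeffding's lemma gives $\ln\mathbf Ee^{\lambda\xi}\le\lambda\mathbf E\xi+\lambda^2\epsilon^2/2$. Taking $\lambda=-1$ shows that $\mathbf E\xi\le\epsilon^2/2$. Then take $\lambda=\alpha-1$. ∎

### 5.3 Overall Privacy Analysis of DPFUR

**Theorem 5.4 (Privacy loss of DPFUR).** For every $M$ and all adaptively chosen $\epsilon$-tests, the outputs of $T$ rounds together satisfy $(\alpha,R(\alpha))$-RDP for every $\alpha>1$, where
$$R(\alpha)=T\Big[S_\alpha\big((1+\eta)q,\ \sigma\sqrt{1-\eta}\big)+\frac{\alpha\epsilon^2}2\Big].$$
For the Gaussian mechanism, one round is $\big(\frac1{2(1-\eta)\sigma^2}+\frac{\epsilon^2}2\big)$-zCDP.

*Proof.* Both sides of the comparison in Theorem 5.1 are bounded away from zero, so we may apply it to $x^\alpha$ and $x^{1-\alpha}$. By Section 2.2, the divergence between $Y$ and $Y'$ is at most $S_\alpha(q',\sigma')$ in both directions. Composing with Lemma 5.3 bounds one round given the roles.

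The roles of the records of $D$ have the same law on both datasets, so averaging over them preserves the bound. Now compose the rounds. For the Gaussian mechanism, the anchor is itself a Gaussian mechanism with noise multiplier $\sigma'$, and Lemma 5.3 applies as before. ∎

As $\eta\to0$, the training term tends to $TS_\alpha(q,\sigma)$, which is the training cost stated in [10].

### 5.4 Discussion of Privacy

The test of DPSUR is covered. Its clipping confines the pass probability on any validation batch to an interval $[p_-,p_+]$ with $p_->0$. With a fresh Poisson validation batch of rate $q_v$, the ratio $a_{D'}/a_D$ lies between $1-q_v+q_vp_-/p_+$ and $1-q_v+q_vp_+/p_-$. So it is an $\epsilon$-test with $e^\epsilon=1-q_v+q_vp_+/p_-$.

All accepted updates may be published. The roles, anchors, rejected candidates and numbers of trials must stay hidden.

DPFUR does not reproduce the output law of independent redraws. The example in Section 1 shows that no mechanism with this privacy guarantee can do so for all tests.

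## 6 Evaluation of the Number of Trials

This section proves the rest of Table 1. All lower bounds use public tests and allow the selector unlimited computation.

### 6.1 One Gaussian Step

**Theorem 6.1.** Fix $\sigma,\eta$ and $\zeta>0$. For all large $N$, there are a Gaussian mechanism and a public test for which every $\frac1{2(1-\eta)\sigma^2}$-zCDP selector has $M\ge N^{1/\eta-\zeta}$.

*Proof.* Let $C=1/(1-\eta)$, fix $\alpha>1$, and let $f(D)=|D|$. Define $u$ by $\bar\Phi(u)=1/N$, so that $u^2\sim2\ln N$. Put $n=\lceil\sigma u/(\alpha C-1)\rceil$ and $s=n/\sigma$. The test passes exactly on $A=[(s+u)\sigma,\infty)$.

On a dataset of size $n$ the pass rate is $1/N$, so $Q_n(A)\ge1/2$. On the empty dataset, soundness gives $Q_0(A)\le Me^{-(s+u)^2/2}$. Group privacy and (1) now yield
$$\ln M\ge\frac{(s+u)^2}2-\frac{\alpha Cs^2}2-\frac{\alpha\ln2}{\alpha-1}=(1-o(1))\frac{\alpha C}{\alpha C-1}\ln N.$$
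Choose $\alpha$ close to 1, and note that $C/(C-1)=1/\eta$. ∎

This is consistent with the half-line theorem of [10], whose loop has no bound on the expected number of trials.

### 6.2 One DPSGD Step

With a public test, Theorem 5.1 shows that the outputs of DPFUR on neighbors have total variation distance at most $(1+\eta)q$. Even a constant-factor version of this property rules out polynomial $M$.

**Theorem 6.2.** Fix $\sigma$ and $C\ge1$. For all large $N$ and all $0<q\le1/\ln N$, there are a sampled Gaussian mechanism and a public test with the following property. Every selector whose outputs on neighbors have total variation distance at most $Cq$ has $\ln M=\Omega(\ln^2N/(\ln\ln N)^2)$.

*Proof.* Let every gradient be the number 1. Put $k=\lfloor\ln N/(2\ln\ln N)\rfloor$ and $n=\lfloor1/(4Cq)\rfloor$. For large $N$, we have $n\ge k$ and $nq\ge1/(8C)$. The test passes exactly on $A=[k,\infty)$.

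On $n$ records the pass rate is at least
$$\tfrac12\tbinom nkq^k(1-q)^n\ge\tfrac38(8Ck)^{-k}\ge1/N.$$
Hence $Q_n(A)\ge1/2$, and so $Q_0(A)\ge1/2-nCq\ge1/4$. Soundness gives $Q_0(A)\le Me^{-k^2/(2\sigma^2)}$. ∎

### 6.3 Impact of Adaptivity

An *$r$-step run* outputs $(X_1,\dots,X_r)$, where $X_t=f_t(D,X_{<t})+\mathcal N(0,\sigma^2I)$ and each $f_t$ has sensitivity 1 for every history. It is $\mu^2/2$-zCDP with $\mu=\sqrt r/\sigma$. The test now sees the whole run.

**Theorem 6.3.** Let $\eta\le1/2$. Every $r$-step run and every $\epsilon$-test have an $(N,M,\beta)$-selector that is $(1+3\eta)(\mu^2+\epsilon^2)/2$-zCDP, with
$$\ln M\le\big(33r\eta^{-3}\ln(8rN/\beta)\big)^{2^{r-1}}.$$

*Proof.* Let $p_t$ be the probability that the run passes when continued from $x_{\le t}$, and let $V_t=\sqrt{1+2\ln(1/p_t)}$. If $p_t=0$ on one dataset, then $p_t=0$ on its neighbors.

Otherwise $V_t$ has sensitivity at most $\mu+\epsilon$. Indeed, optimizing $\alpha$ in (1) shows that changing the dataset in the remaining steps changes $\sqrt{2\ln(1/p_t)}$ by at most $\mu$. Changing it in the test changes $V_t^2$ by at most $2\epsilon$, and hence $V_t$ by at most $\epsilon$.

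Put $\beta'=\beta/(2r)$, $\lambda=\sqrt{\eta/(2r)}$ and $N_0=N$. Let $M_t$ be the budget of Theorem 3.2 for $(2N_{t-1},\beta')$, and define $v_t,N_t$ by
$$v_t=\sqrt{1+2\ln(2N_{t-1})},\qquad\sqrt{2\ln N_t}=v_t+\lambda^{-1}\ln(M_t/\beta').$$
Generate $x_t$ by a round of DPFUR with budget $M_t$, and stop if it returns $\bot$. For $t<r$, use the test $\min\{1,e^{\lambda(v_t-V_t)}\}$. For $t=r$, use $a_D$.

*Privacy.* The intermediate tests are $\lambda(\mu+\epsilon)$-tests. By Theorem 5.4, the zCDP parameter is at most
$$\tfrac12\Big[\frac{\mu^2}{1-\eta}+r\lambda^2(\mu+\epsilon)^2+\epsilon^2\Big]\le(1+3\eta)\frac{\mu^2+\epsilon^2}2.$$

*Completeness.* Suppose that $p_{t-1}\ge1/N_{t-1}$ and $t<r$. Since $p_{t-1}=\mathbf Ep_t$, a candidate has $p_t\ge1/(2N_{t-1})$ with probability at least $1/(2N_{t-1})$. Such a candidate passes surely, so the round returns $\bot$ with probability at most $\beta'$.

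By soundness, the output has pass probability below $\beta'/M_t$ with probability at most $\beta'$. Outside these two events, $p_t\ge1/N_t$. The last round has pass rate $p_{r-1}$, so the total failure probability is at most $\beta$.

*Soundness.* The bounds for the rounds multiply, giving $M=\prod_tM_t$. Put $\ell_t=\ln(4N_t/\beta')$ and $c=33r/\eta^3$. Then
$$\ln M_t\le3\ell_{t-1}/\eta,\qquad\sqrt{2\ln N_t}\le8\sqrt r\,\eta^{-3/2}\ell_{t-1}.$$
Thus $\ell_t\le c\ell_{t-1}^2$, and so $c\ell_t\le(c\ell_0)^{2^t}$. Summing the bounds on $\ln M_t$ gives the result. ∎

This selector uses the exact values $p_t$, so Theorem 6.3 makes no claim about running time. The next theorem shows that the repeated squaring is necessary, even if any constant privacy overhead is allowed.

**Theorem 6.4.** Fix $r\ge2$ and $C\ge1$. There is a $\sigma_0$ such that, for each fixed $\sigma\ge\sigma_0$ and all large $N$, some $r$-step run and public test force every $\frac{Cr}{2\sigma^2}$-zCDP selector to have $\ln M=\Omega((\ln N)^{2^{r-1}})$.

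*Proof.* We build a chain of keys. Guessing much of one key reveals the next, which is quadratically longer. A lucky run needs to guess only the first key, while a private selector can guess little of any key.

*The run.* Fix an integer $k\ge4$, and put
$$m_1=\Big\lfloor\frac{\ln(N/3)}{\ln k}\Big\rfloor,\qquad m_{t+1}=\Big\lfloor\frac{m_t^2}{128\sigma^2\ln k}\Big\rfloor.$$
For $t<r$, step $t$ outputs an $m_t\times k$ matrix. Let $y_t\in[k]^{m_t}$ list the location of the largest entry in each row. Step $r$ outputs a number, and the test passes exactly when $x_r\ge m_{r-1}/4$.

A record has a level $t<r$ and a table that maps each $y_{\le t}$ to an element of norm at most 1 in the output space of step $t+1$. Let $f_1=0$, and let $f_{t+1}$ be the sum of the level-$t$ tables at $y_{\le t}$.

*A random dataset.* For each $t<r$ and each prefix $y_{<t}$, draw an independent uniform key $z(y_{<t})\in[k]^{m_t}$. Position $(t,j)$ *matches* if $y_{t,j}=z(y_{<t})_j$.

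Each position has one record, of level $t$, whose table is zero wherever the position does not match. Where it matches, the entry is the number 1 if $t=r-1$. For $t<r-1$, it is the matrix with $m_{t+1}^{-1/2}$ at each location $(i,z(y_{\le t})_i)$ and zeros elsewhere.

Include each record in $D$ independently with probability $1/2$. For an output, let $I_t$ and $J_t$ count the matching level-$t$ positions whose records are present and absent, respectively. Set both to zero on $\bot$.

*The pass rate is at least $1/N$.* With probability $1-o(1)$, at least $0.45m_t$ records are present at every level. Fix such a dataset. With probability $k^{-m_1}\ge3/N$, the word $y_1$ equals the first key, and then $I_1\ge m_1/4$.

If $I_t\ge m_t/4$ and $t<r-1$, the key entry in each row of step $t+1$ has mean at least $\sigma\sqrt{8\ln k}$. By a union bound in each row, the rows match independently with probability at least $1-1/k\ge3/4$. So $I_{t+1}\ge m_{t+1}/4$ with probability $1-o(1)$. The last step then passes with probability at least $1/2$, which proves the claim.

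*A private selector has few matches.* Probabilities now refer to the random dataset and the selector. Put $\rho=Cr/(2\sigma^2)$, $\delta=\sqrt{\rho/2}$ and $e_t=\mathbf EI_t/m_t$. By Pinsker's inequality, adding the record of a position changes the probability that it matches by at most $\delta$. Hence
$$e_t\le\mathbf EJ_t/m_t+\delta.\tag{4}$$
The dataset does not depend on the absent coordinates of the first key, so $e_1\le1/k+\delta$.

Now fix $t<r-1$ and $\gamma>0$. Put $m=m_{t+1}$ and $\gamma'=128Cr\gamma^2+1/\ln k$. For $S\subseteq[m_t]$, let $E_S$ be the event that all present matching level-$t$ positions lie in $S$ and $J_{t+1}\ge\gamma'm$. Let $D^{-S}$ be $D$ with the level-$t$ records in $S$ deleted.

Run the selector on $D^{-S}$, and fix a possible sequence $y$ of output words. Condition on the inclusion coins and on all key coordinates except the absent coordinates of $z(y_{\le t})$. This determines whether the first condition of $E_S$ holds at $y$. If it holds, every remaining level-$t$ table is zero at $y_{\le t}$, so $D^{-S}$ does not depend on those absent coordinates. Summing over $y$ shows that $E_S$ has probability at most $2^mk^{-\gamma'm}$.

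Transfer this bound to $D$ by group privacy, (1) with $\alpha=2$, and Jensen's inequality. A union bound over $|S|\le\gamma m_t$ gives
$$\Pr(I_t\le\gamma m_t,\ J_{t+1}\ge\gamma'm)\le2^{m_t}e^{\rho\gamma^2m_t^2}\big(2^mk^{-\gamma'm}\big)^{1/2}.$$
Since $\rho m_t^2\le64Cr(m+1)\ln k$, the right side is $O(2^{m_t}(2/e)^{m/2})=o(1)$. With (4) and Markov's inequality, we obtain
$$e_{t+1}\le e_t/\gamma+128Cr\gamma^2+1/\ln k+\delta+o(1).$$
As $\gamma$ is arbitrary, induction shows that $\limsup_Ne_t\to0$ as $k,\sigma\to\infty$, uniformly over selectors. Fix $k$ and $\sigma_0$ so that $e_{r-1}\le1/64$ for each $\sigma\ge\sigma_0$ and all large $N$.

*Conclusion.* The selector returns a passing run with probability at least $1/2-o(1)$, and $\Pr(I_{r-1}>m_{r-1}/8)\le1/8$. So with probability at least $1/4$, it returns a passing run with $I_{r-1}\le m_{r-1}/8$.

Under $P_D$, the last step has mean $I_{r-1}$, so this event has probability at most $\exp(-m_{r-1}^2/(128\sigma^2))$. Soundness gives $\ln M\ge m_{r-1}^2/(128\sigma^2)-\ln4$. Finally, $m_{r-1}=\Theta((\ln N)^{2^{r-2}})$. ∎

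## 7 Related Work

**Selective update.** Lee and Kifer [13] choose among several step sizes for one noisy gradient, an early case of testing many candidates built from one private release. Fu et al. [10] redraw the whole step and propose charging only for accepted steps. Huang and Xie [12] bound the sampling rate of accepted batches by a ratio of acceptance probabilities. In DPFUR the change in the sampling rate does not depend on the test.

**Private selection.** Liu and Talwar [14] introduced selection from private candidates by random stopping, which Step 2 also uses. Papernot and Steinke [18] gave Rényi bounds, and later work treats high-confidence selection, ex-post guarantees and testing [7, 8, 11]. These methods apply to arbitrary private candidates and use far fewer trials. DPFUR exploits the form of the noise and spends more trials to remove the privacy overhead.

**Shared randomness.** The sparse vector technique [9] reuses one noisy threshold, and Cohen et al. [8] share a hidden dropping probability across trials. Splitting Gaussian noise into independent parts is standard, for example in noise reduction [21].

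**Functional inequalities.** Theorem 3.2 is a direct use of Borell's inequality [4]. Restricting an inequality to functions with bounded logarithmic increments follows the approach of Bobkov and Ledoux [3]. Regularization by a maximum, as in the definition of $\varphi$, appears in [19].

**Lower bounds.** The first level of the construction in Theorem 6.4 is a simple form of the selection lower bounds of [2, 20]. The chain of keys is what produces the repeated squaring.

## 8 Conclusion

Private training can pay only for its accepted updates, up to an arbitrarily small overhead, if the trials share most of their randomness. The price is a larger number of trials. We determined its exact exponent for a Gaussian step, and the order of its logarithm for adaptive runs. For a DPSGD step, a factor of $(\ln\ln N)^2$ in $\ln M$ remains open.

These results are theoretical, and the constants in Theorem 4.1 are large. Since the privacy guarantee holds for every $M$, DPFUR can safely be run with a small trial budget. How much accuracy it then gains on real models remains to be measured.

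## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] M. Bafna and J. Ullman. The price of selection in differential privacy. COLT, 2017.

[3] S. Bobkov and M. Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. J. Funct. Anal., 1998.

[4] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

[5] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[6] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. ALT, 2021.

[7] A. Chaturvedi, M. Henzinger and J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

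[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[10] J. Fu, Q. Ye, H. Hu, Z. Chen, L. Wang, K. Wang and X. Ran. DPSUR: accelerating differentially private stochastic gradient descent using selective update and release. PVLDB, 2024.

[11] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and C. Zhang. Private hyperparameter tuning with ex-post guarantee. 2025.

[12] X. Huang and F. Xie. Revisiting privacy amplification by subsampling in selective release DPSGD. arXiv:2606.04384, 2026.

[13] J. Lee and D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD, 2018.

[14] J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.

[15] I. Mironov. Rényi differential privacy. CSF, 2017.

[16] I. Mironov, K. Talwar and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

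[17] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013.

[18] N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[19] J. Salez, K. Tikhomirov and P. Youssef. Upgrading MLSI to LSI for reversible Markov chains. J. Funct. Anal., 2023.

[20] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[21] J. Whitehouse, A. Ramdas, Z. S. Wu and R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. NeurIPS, 2022.
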